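\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\textbf{Functional estimation with many atoms, and the cost of
discarding ties in testing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data come from a mixture of a density and a discrete distribution, a
natural way to study the density is to discard the repeated observations. The
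existing rates for this method require every atom to be heavy enough to repeat.
We determine what is possible without that requirement. Consider an
$s$-H\"older density $f$ on $[0,1]^d$, with both $f$ and its mixing weight
bounded away from zero, and $k\le n\log n$ atoms of unknown locations and
masses. For entropy, and for every functional $\int\phi(f)$ with $\phi$ smooth
and $\phi''(1)\ne0$, the minimax error from $n$ observations has exact order
\[
n^{-1/2}+n^{-\frac{4s}{4s+d}}
+\Big(\frac{k}{(n\log n)^2}\Big)^{\frac{2s}{2s+d}}+\frac{k}{n\log n}.
\]
The third term creates an additional regime precisely when $s<d/4$. One
estimator, which uses $s$ but not $k$, attains this rate, and it is also rate
optimal under Huber contamination. For testing whether $f$ is uniform, with a
known bound $k\le n$, we find the minimax $L_1$ separation up to a factor
$\log n$. Our test uses the locations of the ties. This is necessary: for every
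$s$ there is a range of $k$ in which every test that discards those locations
loses a power of $n$.
\end{abstract}

\section{Introduction}

Entropies, divergences and other integral functionals are basic targets of
nonparametric statistics. For a smooth nonlinear functional of an $s$-H\"older
density in dimension $d$, the optimal error is $n^{-1/2}+n^{-4s/(4s+d)}$
\cite{BR,BM,La,KP}. This theory assumes that the observations have a density,
which rules out data with point masses.

Saha and Ramdas \cite{SR} proposed to remove this assumption. They observe
\begin{equation}\label{model}
X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P=a\,f(x)\,dx+\nu,
\end{equation}
where $\nu$ is a discrete measure of mass $1-a$, and apply standard methods to
the set $\mathcal U_n$ of values that occur exactly once. For functionals they
obtain the rate $n^{-1/2}+n^{-2s/(2s+d)}$ when every atom has mass at least of
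order $(\log n)/n$, so that atoms rarely enter $\mathcal U_n$. For general
$\nu$ they obtain consistency without a rate. Two questions remain. How much do
the atoms cost when they cannot all be recognized? And is anything lost by
throwing the repeated values away?

One might expect $k$ atoms to add about $k/n$ to the error, since they
contribute at most $k$ points to $\mathcal U_n$. For rough densities this can
be wrong by a power of $n$. Optimal estimators count close pairs of
observations in $K\gg n$ cells, and two distinct atoms in one cell produce a
close pair without producing a tie. Ignoring logarithms, $k$ atoms can shift
the estimate by $kK/n^2$. Balancing this against the smoothing bias $K^{-2s/d}$
suggests the term $(k/n^2)^{2s/(2s+d)}$. We prove that this term is unavoidable
and find the exact rate, including its logarithms.

The second question has a striking answer for goodness-of-fit testing. A region
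with many ties is likely to contain many atoms that were seen only once. A test
that gives such regions less weight can be polynomially more sensitive than
every test computed from $\mathcal U_n$.

\subsection{Related works}

\subsubsection{Mixed discrete-continuous data}
The model and the singleton method are those of \cite{SR}, which builds on the
first-order estimators of \cite{Ka}. Gao et al.\ \cite{GKOV} prove consistency
for the mutual information of the whole mixture, which is a different target.
Neither \cite{SR} nor \cite{GKOV} gives lower bounds that depend on the atoms.

\subsubsection{Functionals of a density and of a discrete distribution}
Correcting a pilot estimate by linear, quadratic and cubic terms is a classical
idea \cite{BM,KP,TLRV}, and our choice of resolution is a variant of Lepski's
method \cite{Le}. Our signed weights belong to the tradition of Good--Toulmin
extrapolation \cite{GT,OSW}. The gain of a factor $\log n$ from polynomial
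approximation, and the dual method of moment matching, come from
\cite{LNS,JVHW,WY}. Here the approximation is needed twice, once for
coincident points and once for nearby points.

\subsubsection{Huber contamination and tolerant testing}
Rates for estimating the density itself under Huber contamination appear in
\cite{LG,USP}. The closest work to ours is on tolerant testing. On $K$ symbols,
Canonne et al.\ \cite{CJKL} show that separating distance $\eps_1$ from
distance $\eps_2$ costs, beyond the usual $\sqrt K/\eps_2^2$ observations,
$K\max\{\eps_1/\eps_2^2,(\eps_1/\eps_2^2)^2\}$ more, up to a factor $\log K$.
Kania et al.\ \cite{KMWB} treat Gaussian and smooth models. After binning, the
first entry of this maximum suggests the exponent of our third term, and the
second gives the exponent in Theorem~\ref{thm:blind}. We also borrow from
\cite{CJKL} the idea of reweighting a quadratic statistic by an independent
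sample. These papers do not treat nuisance atoms, nor the estimation of general
smooth functionals from contaminated data.

\subsection{Contributions and paper outline}
Our results hold for H\"older densities bounded away from zero, with known
class parameters (Assumption~\ref{ass}).
\begin{itemize}
\item We construct an estimator of smooth integral functionals of one or two
densities, with a risk bound for every $s>0$ and every nuisance measure $\nu$,
including infinitely many atoms.
\item When $\phi''(1)\neq0$, we prove that the bound is optimal up to constants,
both for $k$ atoms and for Huber contamination.
\item We determine the minimax separation for testing uniformity with $k\le n$
atoms, up to a factor $\log n$.
\item For an explicit range of $k$, we prove that all tests that discard the
repeated values are polynomially suboptimal.
\end{itemize}
Section~\ref{sec:est} describes the estimator and Section~\ref{sec:rates}
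states its properties. Section~\ref{sec:test} treats testing and
Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Estimation of density functionals}\label{sec:est}

\subsection{Preliminaries}
Write $\X=[0,1]^d$, $\sigma=s/d$, $L=\log n$ and $\ell=\lceil s\rceil-1$. The
H\"older norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives
of order at most $\ell$ and the $(s-\ell)$-H\"older constants of the
derivatives of order $\ell$.

\begin{assumption}\label{ass}
The constants $s>0$, $0<B_0<1<M$ and $0<a_0<1$ are known. In \eqref{model},
$f$ belongs to the class $\Sigma$ of densities on $\X$ with $\|f\|_{C^s}\le M$
and $f\ge B_0$, and $\nu$ is a nonnegative measure on $\X$ with
$a=1-\nu(\X)\ge a_0$.
\end{assumption}

This assumption is in force throughout. The target is $T(f)=\int\phi(f)$, where
$\phi$ is infinitely differentiable on $(0,\infty)$. All statements are for
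sufficiently large $n$. Unless stated otherwise, this threshold and the
constants in $\lesssim$ and $\asymp$ depend only on $s,d,M,B_0,a_0,\phi$.

We allow $\nu$ to have a nonatomic part $\nu_{\rm na}$, so the parameter is the
pair $(f,\nu)$. With $p_x=\nu(\{x\})$, define the \emph{effective
contamination} and the rate function
\begin{align}
\eps_n(\nu)&=\nu_{\rm na}(\X)+\sum_x\min\Big\{p_x,\frac1{nL}\Big\}e^{-np_x/8},\\
r_n(\eps)&=n^{-1/2}+n^{-\frac{4s}{4s+d}}
+\Big(\frac{\eps}{nL}\Big)^{\frac{2s}{2s+d}}+\eps .
\end{align}

Call $J$ \emph{admissible} if it is a power of $2^d$. For such $J$, partition
$\X$ into $J$ equal cubes, called cells and denoted by $I$. Let $\Pi_J$ be the
$L_2$ projection onto the functions that are polynomials of degree at most
$\ell$ on each cell. It acts on a finite signed measure by
$\Pi_J\mu=\sum_h h\int h\,d\mu$, where $h$ runs over an orthonormal basis.

\subsection{The estimator}
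Put $N=n/8$. Split off seven blocks of observations, numbered $0,\dots,6$, with
independent $\Poi(N)$ sizes. If this needs more than $n$ observations, output
$0$. Delete from blocks $0,\dots,5$ every value that occurs in block $6$. Let
$n_i(x)$ and $n_i(I)$ count the remaining observations of block $i$ at the
point $x$ and in the cell $I$.

\paragraph{Weights for ties.}
Let $D=\lfloor\beta\log_8n\rfloor$, where $\beta=\beta(\sigma)>0$ is a small
constant specified in \eqref{beta}. Define the signed measures
\begin{equation}\label{muhat}
\hat\mu_i=\frac1N\sum_{x:\,n_i(x)\ge1}\frac{(-1)^{n_i(x)-1}}{D}
\binom{D}{n_i(x)}\delta_x .
\end{equation}
A singleton has weight one. The choice $D=1$ would give exactly the rule of
\cite{SR}. For larger $D$, the repeated values cancel most of the expected
contribution of the atoms that were seen once.

\paragraph{The pilot.}
We first estimate $a$ and $u=af$. Let $\hat a$ be the projection of
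$\hat\mu_0(\X)$ onto $[a_0,1]$, and put $\Phi(y)=\phi(y/\hat a)$. Take an
admissible $K_0\asymp n^{1/(2\sigma+1)}$ and set
$\eta=n^{2\beta-\sigma/(2\sigma+1)}$. Let $\hat u$ be a measurable minimizer of
\[
\int\big(|v-\Pi_{K_0}\hat\mu_0|-\eta\big)_+
\]
over the uniformly compact set $\{v:\|v\|_{C^s}\le M,\ v\ge a_0B_0\}$.

\paragraph{Weights for crowded cells.}
For an integer $D'\ge1$, let
\[
\omega_{D'}(j)=\frac{(-1)^j}{D'(j+1)}\binom{D'}{j+1}\quad(j\ge0),\qquad
S_{D'}(\lambda)=\E\,\omega_{D'}(\Poi(\lambda)).
\]
At an admissible resolution $J\ge MnD'$, put $\hat\lambda_I=N\int_I\hat u$ and
\[
w_I=1-\prod_{i=4}^5\Big(1-\frac{\omega_{D'}(n_i(I))}{S_{D'}(\hat\lambda_I)}\Big).
\]
The mean of $w_I$ is close to one when the mass of $I$ agrees with the pilot,
and it is small when $I$ is heavily contaminated. For $q=2,3$, define
\[
U_q(J,D')=\frac1{q!}\sum_I w_I\int_I\Phi^{(q)}(\hat u)\prod_{i=1}^qZ_i,
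\qquad Z_i=\Pi_J(\hat\mu_i-\hat u).
\]

\paragraph{Choice of resolution.}
If $s\ge d/4$, let $D_1=1$, and let $\mathcal K$ contain only the smallest
admissible $K\ge Mn$. If $s<d/4$, let $D_1=D$, and let $\mathcal K$ contain all
admissible numbers in $[MnD,n^{2/(4\sigma+1)}]$. For $K\in\mathcal K$, let $K'$
be the smallest admissible number that is at least $M\sqrt{nK/D_1}$, and set
\[
\hat T_K=\int\Phi(\hat u)+\int\Phi'(\hat u)\,d(\hat\mu_1-\hat u)
+U_2(K,D_1)+U_3(K',1).
\]
List $\mathcal K$ as $K_1<\dots<K_m$, and let $[x]_b$ be the projection of $x$
onto $[-b,b]$. With a sufficiently large constant $C_1$, put
\begin{equation}\label{agg}
\tilde T=\hat T_{K_1}+\sum_{j=2}^m
\big[\hat T_{K_j}-\hat T_{K_{j-1}}\big]_{C_1K_j^{-2\sigma}} .
\end{equation}
The final estimator is $\hat T=[\tilde T]_b$ with $b=\max_{[B_0,M]}|\phi|$.

\paragraph{Two distributions.}
For $T(f_1,f_2)=\int\phi(f_1,f_2)$, with $\phi$ infinitely differentiable on
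$(0,\infty)^2$, form the blocks and the pilot separately in each sample. Put
$\Phi(y_1,y_2)=\phi(y_1/\hat a_1,y_2/\hat a_2)$, and read $\Phi^{(q)}(\hat u)$
as a $q$-linear form applied to the vectors $Z_i$. In $w_I$, add up $n_i(I)$ and
$\hat\lambda_I$ over the two samples.

\section{Minimax rates for density functionals}\label{sec:rates}

We begin with the guarantee for $\hat T$. It places no condition on the number,
the locations or the individual masses of the atoms.

\begin{theorem}\label{thm:upper}
For every $(f,\nu)$ satisfying Assumption~\ref{ass},
\[
\E|\hat T-T(f)|\lesssim r_n(\eps_n(\nu)).
\]
For two independent samples of size $n$ from such pairs,
$\E|\hat T-T(f_1,f_2)|\lesssim r_n(\eps_n(\nu_1)+\eps_n(\nu_2))$.
\end{theorem}

This covers Shannon entropy and the Kullback--Leibler divergence. Composition
with a Lipschitz function gives R\'enyi entropies and divergences. The atoms of
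mass at least $8L/n$ contribute at most $1/n$ to $\eps_n(\nu)$, however many
there are. Thus a minimum-mass condition of the order used in \cite{SR} gives
the optimal atom-free rate at every smoothness. We do ask for more derivatives
of $\phi$ than \cite{SR}.

The next result shows that no term of $r_n$ can be improved. Let
$\mathcal N_\eps$ be the set of measures that are supported on at most
$\eps nL$ points and have mass at most $\min\{\eps,1-a_0\}$.

\begin{theorem}\label{thm:lower}
If $\phi''(1)\ne0$, then uniformly in $\eps\in[0,1]$,
\[
\inf_{\check T}\ \sup_{f\in\Sigma,\ \nu\in\mathcal N_\eps}\E|\check T-T(f)|
\gtrsim r_n(\eps),
\]
where the infimum is over all estimators. The same holds for $T(f_1,f_2)$ if
$\partial_1^2\phi(1,1)\ne0$.
\end{theorem}

We always have $\eps_n(\nu)\le\nu(\X)$, and $\eps_n(\nu)\le k/(nL)$ if $\nu$ is
supported on $k$ points. The two theorems therefore settle both of the
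following models.

\begin{corollary}\label{cor}
Let $\phi''(1)\ne0$. Over all $\nu$ supported on at most $k\le n\log n$ points,
the minimax mean absolute error has order
\[
n^{-1/2}+n^{-\frac{4s}{4s+d}}
+\Big(\frac{k}{(n\log n)^2}\Big)^{\frac{2s}{2s+d}}+\frac{k}{n\log n}.
\]
Over all $\nu$ of mass at most $\eps\le1-a_0$, which is Huber's model, it has
order $r_n(\eps)$. The estimator $\hat T$ attains both rates without knowing
$k$ or $\eps$.
\end{corollary}

Table~\ref{tab} lists the regimes. Below $s=d/4$, a rougher density has a slower
rate and yet tolerates fewer atoms. For example, when $s=d/8$ the atom-free
rate is $n^{-1/3}$. With $\sqrt n$ atoms it becomes $n^{-3/10}L^{-2/5}$, even if
their total mass is below $n^{-1/2}$.

\begin{table}[ht]
\centering
\caption{The regimes of Corollary~\ref{cor}, with $L=\log n$. In the first and
third rows the atoms do not change the rate.}\label{tab}
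\medskip
\begin{tabular}{lll}
\toprule
Smoothness & Number of atoms & Minimax error\\
\midrule
$s\ge d/4$ & $k\le\sqrt n\,L$ & $n^{-1/2}$\\
 & $\sqrt n\,L\le k\le nL$ & $k/(nL)$\\
\midrule
$s<d/4$ & $k\le n^{4s/(4s+d)}L^2$ & $n^{-4s/(4s+d)}$\\
 & $n^{4s/(4s+d)}L^2\le k\le(nL)^{1-2s/d}$ & $(k/(nL)^2)^{2s/(2s+d)}$\\
 & $(nL)^{1-2s/d}\le k\le nL$ & $k/(nL)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Testing in the presence of atoms}\label{sec:test}

We now test $f\equiv1$ against $f\in\Sigma$ with $\|f-1\|_1\ge\rho$. Under both
hypotheses, $a\geq a_0$ is unknown and $\nu$ is an unknown measure supported on
at most $k$ points. The bound $k$ is known. Let $\rho^*(n,k)$ be the infimum of
those $\rho$ for which some test, possibly randomized, has worst-case error
probabilities summing to at most $1/3$. Put
\[
\rho_n(k)=n^{-\frac{2s}{4s+d}}+\Big(\frac k{n^2}\Big)^{\frac s{2s+d}}+\frac kn .
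\]

Our test uses three blocks of $\Poi(N)$ size, with no deletion step. In this
section $\hat\mu_0,\hat\mu_1,\hat\mu_2$ are given by \eqref{muhat} with $D=1$.
Let $K$ be the largest admissible number not exceeding
$\min\{n^{2/(4\sigma+1)},(n^2/k)^{1/(2\sigma+1)}\}$. Let $Y_I$ be the number of
distinct values in the cell $I$ that are repeated in block $0$. With
$\hat a=\hat\mu_0(\X)$, define
\begin{equation}\label{test}
V=\sum_I\frac{1+k/K}{1+k/K+Y_I}
\int_I(\Pi_K\hat\mu_1-\hat a)(\Pi_K\hat\mu_2-\hat a).
\end{equation}
This is a chi-square statistic on the singletons, in which each cell is
discounted according to its number of ties.

\begin{theorem}\label{thm:test}
For $1\le k\le n$,
\[
\rho_n(k)/\log n\lesssim\rho^*(n,k)\lesssim\rho_n(k).
\]
The upper bound is attained by rejecting when $V>C_2\rho_n(k)^2$, for a suitable
constant $C_2$.
\end{theorem}

Say that a test \emph{discards ties} if it depends on the data only through
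$\mathcal U_n$ and the unordered list of multiplicities of the repeated values.
Any method applied to $\mathcal U_n$ is of this kind. Define
$\rho^{\rm disc}(n,k)$ like $\rho^*(n,k)$, but allow only such tests.

\begin{theorem}\label{thm:blind}
Let $k=\lfloor n^\alpha\rfloor$, where $\alpha$ is fixed and
\[
\max\Big\{\frac12,\,1-\frac{2s}d\Big\}<\alpha<\frac{s+d}{2s+d}.
\]
This interval is nonempty for all $s$ and $d$. With constants that may also
depend on $\alpha$,
\[
\rho^{\rm disc}(n,k)\gtrsim\frac1{\log n}
\Big(\frac{k}{n^{3/2}}\Big)^{\frac{2s}{4s+d}} .
\]
Consequently $\rho^{\rm disc}(n,k)\ge n^{c}\rho^*(n,k)$ for some $c>0$.
\end{theorem}

For example, take Lipschitz densities in the plane and $k=\lfloor
n^{2/3}\rfloor$. The test \eqref{test} attains the separation $n^{-1/3}$, which
is optimal even without atoms. Every test that discards ties needs a separation
of order at least $n^{-5/18}/\log n$.

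\section{Conclusion and future work}\label{sec:conc}

For the smooth functionals considered here, $k$ atoms cost as much as Huber
contamination of level $k/(n\log n)$. For rough densities, that cost can be far
larger than the contamination level. In testing, the locations of the ties
carry information that no procedure applied to the singletons can replace.

Our estimator is designed to settle the rate and is not tuned for practice. It
uses the smoothness $s$, and we have not studied adaptation to $s$ and $\nu$
together. The exact logarithmic factor in Theorem~\ref{thm:test}, and densities
that approach zero, are also left open.

\appendix
\section{Mathematical details}

We use three standard facts. For a finite signed measure $\mu$ and functions
$g,h$ on $\X$,
\begin{gather}
|\Pi_J\mu|\lesssim J|\mu|(I)\ \text{ on each cell }I,\qquad
\|g-\Pi_Jg\|_\infty\lesssim J^{-\sigma}\|g\|_{C^s},\label{proj}\\
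\|gh\|_{C^s}\lesssim\|g\|_\infty\|h\|_{C^s}+\|g\|_{C^s}\|h\|_\infty.\label{tame}
\end{gather}
The first two follow from scaling and Taylor's formula. The third is
\cite[Theorem A.7]{Ho}.

If the sample is extended to an infinite i.i.d.\ sequence, the blocks become
independent Poisson processes with intensity $NP$. They use more than $n$
observations with probability at most $e^{-cn}$. Our losses are bounded, so we
may analyze the Poisson processes instead.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:w}
For every integer $D\ge1$ and every $\lambda\ge0$, we have $S_D(0)=1$ and
\[
|S_D(\lambda)|\le e^{-\lambda/2}\min\Big\{1,\frac2{D\lambda}\Big\},\qquad
|S_D'(\lambda)|\le D,\qquad
\E\,\omega_D(\Poi(\lambda))^2\le(1+8^D\lambda)e^{-\lambda/2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal L_D(x)=\sum_j\binom Dj(-x)^j/j!$ be the Laguerre polynomial. Its
$j$th derivative is, up to sign, the generalized Laguerre polynomial of degree
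$D-j$ and parameter $j$. It is therefore bounded by $\binom Dje^{x/2}$ for
$x\ge0$ \cite[22.14.13]{AS}. Direct summation gives
$S_D(\lambda)=e^{-\lambda}Q(\lambda)$, where
\[
Q(\lambda)=\frac{1-\mathcal L_D(\lambda)}{D\lambda}
=-\frac1D\int_0^1\mathcal L_D'(t\lambda)\,dt .
\]
Hence $|Q|\le e^{\lambda/2}\min\{1,2/(D\lambda)\}$ and
$|Q'|\le(D-1)e^{\lambda/2}/4$. This proves the first two bounds. For the third,
note that $\omega_D(0)=1$, that $\omega_D(j)=0$ for $j\ge D$, that
$\sum_j\omega_D(j)^2\le4^D$, and that
$\lambda^j/j!\le\lambda2^De^{\lambda/2}$ for $1\le j<D$.
\end{proof}

For the next two lemmas we condition on block $6$. Let $\nu$ now denote the
nuisance measure with the atoms seen in that block removed, and put
\begin{equation}\label{epsdef}
\eps=\nu_{\rm na}(\X)+\sum_x\min\{p_x,1/(nL)\},
\end{equation}
where the sum is over the remaining atoms. Blocks $0,\dots,5$ are then
independent Poisson processes with intensity $N(u+\nu)$.

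Write $A=8^D\le n^\beta$, $r_0=r_n(0)$ and
$\bar K=\max\{n,n^{2/(4\sigma+1)}\}\asymp n^2r_0^2$. We fix $\beta>0$ so small
that
\begin{equation}\label{beta}
\begin{gathered}
\eta L\lesssim1,\qquad \eta^4\lesssim r_0,\qquad
\eta(\bar KL/n)^\sigma\lesssim1,\qquad A^{10}L^6\bar K\lesssim n^2,\\
\text{and, if }\sigma<1/4,\quad A^2/n\lesssim r_0^2 .
\end{gathered}
\end{equation}
This is possible because each inequality holds with a power of $n$ to spare at
$\beta=0$. For the third, use $(1-4\sigma)/(1+4\sigma)<1/(1+2\sigma)$.

A value of multiplicity $j$ has weight $j\omega_D(j-1)$ in \eqref{muhat}. This
weight is bounded by $2^D$, and its mean under $\Poi(\lambda)$ is
$\lambda S_D(\lambda)$. Points from the nonatomic part are almost surely
singletons. Therefore
\begin{equation}\label{mv}
\E\hat\mu_i=u+\tilde\nu,\qquad
\V\Big(\int h\,d\hat\mu_i\Big)\le\frac1N\int h^2\,d(u+A\nu'),
\end{equation}
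where $\tilde\nu=\nu_{\rm na}+\sum_xp_xS_D(Np_x)\delta_x$ and
$\nu'=\nu_{\rm na}+\sum_x\min\{p_x,1/N\}\delta_x$. By Lemma~\ref{lem:w} and
$D\asymp L$,
\begin{equation}\label{mass}
|\tilde\nu|\le\nu,\qquad \nu'\le\nu,\qquad |\tilde\nu|(\X)\lesssim\eps,\qquad
\nu'(\X)\lesssim L\eps .
\end{equation}
Since $AL\eps/n\le\eps^2+(AL/n)^2\lesssim\eps^2+1/n$, it follows that
\begin{equation}\label{lin}
\E\Big(\int h\,d(\hat\mu_i-u)\Big)^2\lesssim\|h\|_\infty^2(n^{-1}+\eps^2).
\end{equation}

\begin{lemma}\label{lem:pilot}
With probability at least $1-1/n$, the error $g=u-\hat u$ satisfies
$\int(|g|-2\eta)_+\lesssim\eps$. On this event, for every admissible $J$,
\begin{equation}\label{gb}
\int g^4\lesssim r_0+\eps,\qquad \|g\|_\infty\lesssim J^{-\sigma}+\eta+J\eps .
\end{equation}
\end{lemma}
\begin{proof}
Let $h$ be a basis polynomial on one of the $K_0$ cells $I$, scaled to have sup
norm one. Then $N\int h\,d\hat\mu_0$ is the sum of a compound Poisson variable
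with jumps bounded by one and of independent terms bounded by $2^D$. By
\eqref{mv}, its variance is $O(n/K_0+nA\nu'(I))$. Apply Bernstein's inequality
and a union bound. With probability at least $1-1/n$, on every cell,
\[
|\Pi_{K_0}(\hat\mu_0-u-\tilde\nu)|\lesssim AL\sqrt{K_0/n}\,(1+K_0\nu'(I)).
\]
Both $AL\sqrt{K_0/n}$ and $K_0^{-\sigma}$ are $o(\eta)$. By \eqref{proj},
\[
|\Pi_{K_0}\hat\mu_0-u|\le\eta+\eta K_0\nu'(I)+CK_0|\tilde\nu|(I)
\quad\text{on }I.
\]
The pilot criterion at $v=u$ is thus $O(\eta L\eps+\eps)=O(\eps)$, and at
$v=\hat u$ it is no larger. The triangle inequality gives the first claim.
Since $\|g\|_{C^s}\le2M$, we get $\int g^4\lesssim\eta^4+\eps$. Finally,
$J\int_I|g|\lesssim\eta+J\eps$ on every cell at resolution $J$, so \eqref{proj}
gives the bound on $\|g\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:bv}
Condition also on block $0$, and suppose that the event in
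Lemma~\ref{lem:pilot} holds. For $K\in\mathcal K$ and $\kappa=K/(nD_1)\ge1$,
\[
\Big|\E\hat T_K-\int\Phi(u)\Big|\lesssim K^{-2\sigma}+\kappa\eps+r_0,\qquad
\V(\hat T_K)\lesssim r_0^2+\kappa^2\eps^2 .
\]
\end{lemma}
\begin{proof}
The functions $b_q=\Phi^{(q)}(\hat u)/q!$, $q\le3$, have bounded $C^s$ norms. By
Taylor's formula and \eqref{gb},
\[
\int\Phi(u)=\sum_{q=0}^3\int b_qg^q+O(r_0+\eps).
\]
The linear term of $\hat T_K$ estimates $\int b_1g$ with bias $O(\eps)$ and
variance $O(n^{-1}+\eps^2)$, by \eqref{mv}--\eqref{lin}. It remains to treat
$U_q=U_q(J,D')$ for $(q,J,D')=(2,K,D_1)$ and $(3,K',1)$.

For each cell put
\[
g_I=J\int_I|g|,\qquad t_I=N\nu(I),\qquad y_I=J|\tilde\nu|(I),\qquad
\lambda_I=N\int_Iu+t_I .
\]
Then $g_I\lesssim1$ and $y_I\le Jt_I/N$. By subadditivity of
$t\mapsto\min\{1,t\}$,
\begin{equation}\label{bad}
\sum_I\min\{1,t_I\}\le N\nu'(\X)\lesssim nL\eps .
\end{equation}

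\emph{Step 1: the cell weights.}
Write $S=S_{D'}$. Since $J\ge MnD'$, Lemma~\ref{lem:w} gives
$S(\hat\lambda_I)\ge1-D'\hat\lambda_I\ge1/2$. By independence,
\[
W_I:=\E w_I=1-\big(1-S(\lambda_I)/S(\hat\lambda_I)\big)^2 .
\]
We have $D'|\lambda_I-\hat\lambda_I|\le g_I+D't_I$ and $\lambda_I\ge t_I$. With
$A'=8^{D'}$, Lemma~\ref{lem:w} now gives
\begin{equation}\label{W}
\begin{gathered}
|1-W_I|\lesssim g_I^2+\min\{1,D't_I\},\qquad
|W_I|\lesssim e^{-t_I/2}\min\{1,(D't_I)^{-1}\},\\
\E w_I^2\lesssim(1+A'\lambda_I)^2e^{-\lambda_I/2}
\lesssim(1+A'^2\lambda_I)e^{-\lambda_I/4}.
\end{gathered}
\end{equation}
In particular $|W_I|y_I^{q-1}\lesssim\kappa$ in both cases. For $q=2$ the bound
is $K/(nD_1)=\kappa$, and for $q=3$ it is $(K'/n)^2\asymp\kappa$.

\emph{Step 2: bias from the nuisance.}
The blocks are independent, so
$\E U_q=\sum_IW_I\int_Ib_q(\Pi_Jg+\Pi_J\tilde\nu)^q$. By \eqref{proj}, Step 1
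and Jensen's inequality,
\begin{align*}
\Big|\E U_q-\int b_q(\Pi_Jg)^q\Big|
&\lesssim\frac1J\sum_I\big(|1-W_I|g_I^2+|W_I|(y_I+y_I^q)\big)\\
&\lesssim\int g^4+\frac1J\sum_I\min\{1,D't_I\}g_I^2+\kappa\eps .
\end{align*}
Now $g_I^2\lesssim\eta^2+J\int_I(|g|-2\eta)_+$. By \eqref{bad} and $D'n\le J$,
the middle term is $O(\eta^2L\eps+\eps)=O(\eps)$. The whole display is therefore
$O(r_0+\kappa\eps)$.

\emph{Step 3: bias from smoothing.}
Let $\Gamma=g-\Pi_Jg$, so that $|\Gamma|\lesssim\min\{J^{-\sigma},\|g\|_\infty\}$.
By orthogonality,
\[
\Big|\int h\Gamma\Big|=\Big|\int(h-\Pi_Jh)\Gamma\Big|
\lesssim\|h\|_{C^s}J^{-2\sigma}.
\]
For $q=2$, the identity $g^2-(\Pi_Jg)^2=2g\Gamma-\Gamma^2$ gives a bias
$O(K^{-2\sigma})$. For $q=3$, use
$g^3-(\Pi_Jg)^3=3g^2\Gamma-3g\Gamma^2+\Gamma^3$. By \eqref{tame},
$\|b_3g^2\|_{C^s}\lesssim\|g\|_\infty$, so the bias is
$O(\|g\|_\infty K'^{-2\sigma})$. Apply \eqref{gb} at an admissible resolution
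$J_0\asymp KD_1/n=\kappa D_1^2$. Since
$K'^{-2\sigma}\asymp J_0^\sigma K^{-2\sigma}$, we obtain from \eqref{beta}
\[
\|g\|_\infty K'^{-2\sigma}
\lesssim(1+\eta J_0^\sigma)K^{-2\sigma}+\kappa\eps D_1^2K'^{-2\sigma}
\lesssim K^{-2\sigma}+\kappa\eps .
\]
This completes the bias bound.

\emph{Step 4: variance.}
Put $R=J/n\ge1$. Apply \eqref{mv} to the boundedly many basis functions on $I$,
and use \eqref{mass}. This gives
\[
\E\sup_I|Z_i|^2\lesssim g_I^2+y_I^2+\frac{J^2}n\Big(\frac1J+A\nu(I)\Big)
\lesssim R+R^2A(t_I+t_I^2).
\]
The summands of $U_q$ are independent, and so are $w_I,Z_1,\dots,Z_q$. By
\eqref{W},
\[
\V(U_q)\lesssim\frac1{J^2}\sum_I(1+A'^2\lambda_I)e^{-\lambda_I/4}
\big(R^q+R^{2q}A^q(t_I+t_I^2)^q\big).
\]
Here $\lambda_Ie^{-\lambda_I/4}\lesssim R^{-1}+\min\{1,t_I\}$, and
$(1+\lambda_I)e^{-\lambda_I/4}(t_I+t_I^2)^q\lesssim\min\{1,t_I\}$. Since
$A'\le A$, \eqref{bad} yields
\[
\V(U_q)\lesssim\frac{R^{q-1}}n+\frac{A'^2R^{q-2}}n+\frac{A^5LR^{2q-2}\eps}n .
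\]
In both cases $R^{q-1}\lesssim K/n\lesssim\kappa L$. So the first term is
$O(\bar K/n^2)=O(r_0^2)$. If $D'=1$, the second term is at most a constant times
the first. Otherwise $q=2$ and $\sigma<1/4$, and it equals
$A^2/n\lesssim r_0^2$. The third term is at most a constant times
\[
A^5L^3\kappa^2\eps/n\le\kappa^2\eps^2+A^{10}L^6K^2/n^4
\lesssim\kappa^2\eps^2+r_0^2,
\]
by \eqref{beta}.
\end{proof}

The remaining lemmas serve the lower bounds. Put $D_*=\lceil10L\rceil$, so that
$2^{-D_*}\le n^{-6}$. The norm $\|\gamma\|$ of a signed measure is the total
mass of $|\gamma|$.

\begin{lemma}\label{lem:ex}
For $R>0$ and $0\le\tau\le R/D_*^2$, there is a signed measure $\gamma$ on
$[R/D_*^2,R]$ with $\|\gamma\|\le9$ such that $\int p\,d\gamma=p(\tau)$ for all
polynomials $p$ of degree at most $D_*$.
\end{lemma}
\begin{proof}
By Chebyshev's extremal theorem, a polynomial of degree at most $D_*$ that is
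bounded by one on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^{D_*}$ at any
$|x|\ge1$. After an affine change of variable this gives
\[
|p(\tau)|\le\Big(\frac{D_*+1}{D_*-1}\Big)^{D_*}\sup_{[R/D_*^2,R]}|p|
\le9\sup_{[R/D_*^2,R]}|p| .
\]
Apply the Hahn--Banach and Riesz representation theorems.
\end{proof}

Call two parameter sets \emph{indistinguishable} if every test based on $n$
observations has worst-case errors summing to at least $1/2$. To prove this
property we use priors on finite measures $Q$ of mass at least one. A Poisson
process with intensity $2nQ$ has at least $n$ points with probability $1-o(1)$.
On that event, $n$ of its points chosen at random form an i.i.d.\ sample from
$Q/Q(\X)$. It therefore suffices to find two priors with the following
properties. The mixture laws of the process are within $0.1$ in total
variation, and each prior, after normalization, puts mass at least $0.9$ on its
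parameter set.

Finite signed measures on the space of finite multisets in $\X$ form a
commutative Banach algebra. The product is convolution under superposition, and
the unit $1$ is the point mass at the empty multiset. Let
$z_x=\delta_{\{x\}}-1$, and let $z(\mu)=\int z_x\,\mu(dx)$, with the integral
taken setwise. The Poisson process with intensity $\mu\ge0$ has law
$e^{z(\mu)}$. In particular, an atom at $x$ with intensity $\lambda$ contributes
the factor $e^{\lambda z_x}$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and
$|\psi|\le1/2$. Let $\psi_I$ be its affine copy on the cell $I$. For admissible
$K$ and a small constant $c$, put $\Delta=cK^{-\sigma}$ and
\[
\mathcal F_K=\Big\{1+\Delta\sum_I\theta_I\psi_I:\ \theta_I\in\{0,\pm1\},\
\text{at least half of the $\theta_I$ are nonzero}\Big\}\subset\Sigma .
\]

\begin{lemma}\label{lem:hard}
Let $c>0$ be sufficiently small, let $\eps\in[0,1]$, and let $\nu$ range over
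$\mathcal N_\eps$. The following hypotheses on $f$ are indistinguishable:
\begin{enumerate}
\item[(i)] $\{1\}$ and $\mathcal F_K$, if $K\ge n^{2/(4\sigma+1)}$;
\item[(ii)] $\{1\}$ and $\mathcal F_K$, if $nLK^{-1-2\sigma}\le\eps$ and
$nLK^{-1-\sigma}\le1$;
\item[(iii)] $\{1+t\psi\}$ and $\{1+t'\psi\}$, if $t,t'\in[0,1]$ and
$|t-t'|\le c\max\{\eps,n^{-1/2}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Ingster's argument \cite{In}. Take $\nu=0$ and independent uniform
signs $\theta_I$. The likelihood ratio has second moment
$\prod_I\cosh(2n\Delta^2\int\psi_I^2)\le e^{2n^2\Delta^4/K}\le e^{2c^4}$.

For the other parts we approximate a single point by a signed mixture of atoms.
Take $\gamma$ from Lemma~\ref{lem:ex} with $\tau=0$ and $R=D_*/12$. Put
$\chi(d\lambda)=\gamma(d\lambda)/\lambda$, so that $\|\chi\|\lesssim L$ and
$\int\lambda\,d|\chi|\le9$. Expand the exponential and use $\|z_x\|=2$ to get
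\[
\Big\|\int(e^{\lambda z_x}-1)\,\chi(d\lambda)-z_x\Big\|
\le9\sum_{j>D_*+1}\frac{2^jR^{j-1}}{j!}\lesssim2^{-D_*}.
\]
For an integrable $h$ with $\int h=0$, it follows that
\begin{equation}\label{sim}
\tilde z(h):=\iint e^{\lambda z_x}h(x)\,dx\,\chi(d\lambda)
\quad\text{satisfies}\quad\|\tilde z(h)-z(h)\|\lesssim n^{-6}\|h\|_1 .
\end{equation}

\emph{Part (ii).} Work in one cell $I$. Let $h=2n\Delta\psi_I$ and
$\tau=2n\Delta/K$, so that $\|h\|_1\le\tau$ and $L\tau\le2c$. Then
$b:=\|h\otimes\chi\|\lesssim L\tau$ is small. Let $P_0$ be the Poisson law with
constant intensity $2n$ on $I$. Adding the perturbation with a uniform sign
$\theta_I$ changes this law to $P_0\cosh z(h)$.

Push $(h\otimes\chi)^{\otimes j}/j!$ forward under
$(x_i,\lambda_i)_{i\le j}\mapsto\xi=\sum_i\lambda_i\delta_{x_i}$, and sum over
even $j\ge2$. This gives a signed measure $\Xi$ on atomic intensities $\xi$,
with
\[
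\cosh\tilde z(h)-1=\int e^{z(\xi)}\,\Xi(d\xi).
\]
Since $\int h=0$, its positive and negative parts $\Xi_\pm$ have the same mass
$m_0\le b^2$. Moreover,
\begin{equation}\label{cost}
\int|\operatorname{supp}\xi|\,d|\Xi|\le\sum_{j\ge2}\frac{jb^j}{j!}\lesssim L^2\tau^2,
\qquad
\int\xi(I)\,d|\Xi|\le\sum_{j\ge2}\frac{9j\tau b^{j-1}}{j!}\lesssim L\tau^2 .
\end{equation}

Under the null, set $\theta_I=0$ and draw $\xi$ from
$(\delta_0+\Xi_+)/(1+m_0)$. Under the alternative, with probability $1/(1+m_0)$
take a uniform sign $\theta_I$ and $\xi=0$. Otherwise take $\theta_I=0$ and draw
$\xi$ from $\Xi_-/m_0$. The intensity on $I$ is
$2n(1+\Delta\theta_I\psi_I)+\xi$. The two mixture laws on $I$ differ by
\[
P_0\big(\cosh\tilde z(h)-\cosh z(h)\big)/(1+m_0).
\]
Both arguments of $\cosh$ have bounded norm, so by \eqref{sim} this difference
has norm $O(n^{-6}\tau)$.

Use these priors independently in all cells. The total distance is
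$O(Kn^{-6}\tau)=O(n^{-5})$. By \eqref{cost}, the expected number of atoms is
$O(KL^2\tau^2)=O(c^2\eps nL)$, and their expected mass in $Q$ is
$O(KL\tau^2/n)=O(c^2\eps)$. Under the alternative, the expected fraction of
cells with $\theta_I=0$ is $O(c^2)$. Markov's inequality finishes the proof.

\emph{Part (iii).} If $\eps\le n^{-1/2}$, take $\nu=0$. The Kullback--Leibler
divergence between the two samples is then $O(c^2)$. Otherwise let
$h=2n(t'-t)\psi$, and let $\Xi_\pm$ now be the positive and negative parts of
$h\otimes\chi$. Draw the atoms $(x,\lambda)$ as a Poisson process, with
intensity $\Xi_+$ under $t$ and $\Xi_-$ under $t'$. The mixture laws are
$e^{G}$ and $e^{G'}$, where
\[
G=z(2n(1+t\psi))+\int(e^{\lambda z_x}-1)\,d\Xi_+,\qquad
G'=z(2n(1+t'\psi))+\int(e^{\lambda z_x}-1)\,d\Xi_- .
\]
We have $G-G'=\tilde z(h)-z(h)$. Each $e^{vG+(1-v)G'}$ with $0\le v\le1$ is a
probability measure. Differentiating in $v$ gives
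$\|e^G-e^{G'}\|\le\|G-G'\|\lesssim n^{-5}$. The expected number of atoms is
$O(c\eps nL)$ and their expected mass in $Q$ is $O(c\eps)$. Apply Markov's
inequality again.
\end{proof}

\subsection{Proofs of the main theorems}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The quantity $\eps$ in \eqref{epsdef} has mean $\eps_n(\nu)$ over block $6$, and
$r_n$ is concave. So it suffices to bound the risk given block $6$ by
$O(r_n(\eps))$. By \eqref{lin},
\[
\E\Big|\int\Phi(u)-T(f)\Big|\lesssim\E|\hat a-a|\lesssim n^{-1/2}+\eps .
\]
The final projection cannot increase the error. It also bounds the contribution
of the exceptional event in Lemma~\ref{lem:pilot} by $O(1/n)$. It remains to
bound $\E|\tilde T-\int\Phi(u)|$ under the conditioning of Lemma~\ref{lem:bv}.

If $\sigma\ge1/4$, then $K\asymp n$ and $\kappa\asymp1$, and that lemma gives
$O(n^{-1/2}+\eps)$.

Suppose $\sigma<1/4$. Then $r_0\lesssim K_j^{-2\sigma}$ for all $j$. Write
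$\kappa_j=K_j/(nD)$, and let $j_*$ be the largest index with
$\kappa_j\eps\le K_j^{-2\sigma}$, or $j_*=1$ if there is none. For
$2\le j\le j_*$, Lemma~\ref{lem:bv} shows that the increment
$H_j=\hat T_{K_j}-\hat T_{K_{j-1}}$ satisfies
\[
|\E H_j|\le(C_1-1)K_j^{-2\sigma},\qquad \V(H_j)\lesssim K_{j_*}^{-4\sigma},
\]
provided $C_1$ is large enough. Since $(|x|-b)_+\le x^2/b$, the truncation in
\eqref{agg} changes $H_j$ by at most $K_j^{2\sigma}\V(H_j)$ in mean absolute
value. Summing two geometric series,
\[
\E|\tilde T-\hat T_{K_{j_*}}|
\lesssim\sum_{2\le j\le j_*}K_j^{2\sigma}K_{j_*}^{-4\sigma}
+\sum_{j>j_*}K_j^{-2\sigma}\lesssim K_{j_*}^{-2\sigma}.
\]
Since $\kappa_1\asymp1$, we have
$\kappa_{j_*}\eps\lesssim K_{j_*}^{-2\sigma}+\eps$. Lemma~\ref{lem:bv} thus
bounds the total error by $O(K_{j_*}^{-2\sigma}+\eps)$. If $j_*=m$, then
$K_{j_*}^{-2\sigma}\lesssim r_0$. Otherwise $K_{j_*+1}^{1+2\sigma}>nD/\eps$,
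and so $K_{j_*}^{-2\sigma}\lesssim(\eps/(nL))^{2\sigma/(2\sigma+1)}$.

For two samples, apply Lemma~\ref{lem:pilot} to each. In Lemma~\ref{lem:bv},
read $|g|$ as the $\ell_1$ norm of the vector of errors, and sum $\eps$, $t_I$,
$y_I$ and $\lambda_I$ over the samples. We still have
$D'\hat\lambda_I\le1/4$. Each $q$-linear form is a sum of at most eight products
of coordinates, and Steps 2--4 apply to each product. The rest is unchanged.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Suppose $\{f_0\}$ is indistinguishable from a set on which $|T-T(f_0)|\ge2r$.
The test that rejects when $|\check T-T(f_0)|\ge r$ then shows that the
worst-case risk of $\check T$ is at least $r/4$.

Since $\int\psi=0$ and $\phi''(1)\ne0$, Taylor's formula gives
$|T(f)-T(1)|\gtrsim K^{-2\sigma}$ on $\mathcal F_K$ when $c$ is small.
Lemma~\ref{lem:hard}(i) therefore gives the term $n^{-4\sigma/(4\sigma+1)}$.

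Next, $\frac d{dt}T(1+t\psi)=t\phi''(1)\int\psi^2+O(t^2)$. For a small constant
$t_0>0$, this derivative is bounded away from zero on $[t_0,2t_0]$, and
$1+t\psi\in\Sigma$ there. Part (iii) gives the terms $n^{-1/2}$ and $\eps$.

Finally let $\eps>0$ and $K_\eps=(nL/\eps)^{1/(2\sigma+1)}$. The remaining term
of $r_n$ is $K_\eps^{-2\sigma}$. If $\eps>K_\eps^{-\sigma}$, it is smaller than
$\eps$. Otherwise let $K$ be the smallest admissible number that is at least
$K_\eps$. Then $nLK^{-1-2\sigma}\le\eps$ and
$nLK^{-1-\sigma}\le\eps K_\eps^\sigma\le1$, so part (ii) gives this term.

For two samples, fix $f_2\equiv1$ and $\nu_2=0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:test}}
\begin{proof}
\emph{Lower bound.} Put $\eps=k/(nL)$. On $\mathcal F_K$ we have
$\|f-1\|_1\gtrsim K^{-\sigma}$. Apply Lemma~\ref{lem:hard} as in the previous
proof, now with $t=0$ in part (iii). This gives
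\[
\rho^*(n,k)\gtrsim n^{-2\sigma/(4\sigma+1)}+K_\eps^{-\sigma}+\eps
\ge\rho_n(k)/L .
\]

\emph{Upper bound.} Write $\rho_n=\rho_n(k)$. The choice of $K$ ensures that
\[
\max\{\sqrt K/n,\ kK/n^2\}\le K^{-2\sigma}\lesssim\rho_n^2 .
\]
Since $D=1$, we have $\E\hat\mu_i=u+\tilde\nu$ with
$\tilde\nu=\sum_xp_xe^{-Np_x}\delta_x$. Also $\tilde\nu(\X)\le k/N$, and
$\V(\int h\,d\hat\mu_i)\le N^{-1}\int h^2\,d(u+\tilde\nu)$.

Let $b=1+k/K$, $w_I=b/(b+Y_I)$ and $\|h\|_w^2=\sum_Iw_I\int_Ih^2$. Almost surely
$\sum_IY_I\le k$, so $\sum_Iw_I^{-1}\le2K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\|h\|_1\le\sqrt2\,\|h\|_w .
\end{equation}

We now show that the ties control the unrecognized atoms. Let $k_I$ be the
number of atoms in $I$. Since
$\mathbb P(\Poi(\lambda)\ge2)\ge(\lambda e^{-\lambda})^2/2$, the Cauchy--Schwarz
inequality gives
\[
(N\tilde\nu(I))^2\le2k_I\,\E Y_I .
\]
The variable $Y_I$ is a sum of independent Bernoulli variables. If $k_I>0$, then
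\[
\E w_I\le b\,\E\frac1{1+Y_I}=b\int_0^1\E x^{Y_I}\,dx
\le b\int_0^1e^{-(1-x)\E Y_I}\,dx\le\frac b{\E Y_I}.
\]
Hence $B=K\sum_Iw_I\tilde\nu(I)^2$ satisfies
$\E B\le2Kbk/N^2=2(kK+k^2)/N^2\lesssim\rho_n^2$. By the Markov and Chebyshev
inequalities, with probability at least $0.95$,
\[
B\lesssim\rho_n^2\qquad\text{and}\qquad
|\hat a-a|\lesssim k/n+n^{-1/2}\lesssim\rho_n .
\]
Condition on block $0$ and suppose that this event holds.

The conditional mean of $V$ is $\|\zeta\|_w^2$, where
$\zeta=\Pi_K(u+\tilde\nu)-\hat a$. On the polynomials in the cell $I$, the
covariance operator of $\Pi_K\hat\mu_i$ has norm $O(v_I)$, with
$v_I=(1+K\tilde\nu(I))/n$. Since $\rho_n\lesssim1$,
\[
\sum_Iw_I^2v_I^2\le\frac{2K}{n^2}(1+B)\lesssim\rho_n^4 ,
\]
and in particular $\max_Iw_Iv_I\lesssim\rho_n^2$. Independence of the cells and
of the two blocks gives
\[
\V(V)\lesssim\sum_Iw_I^2\Big(v_I\int_I\zeta^2+v_I^2\Big)
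\lesssim\rho_n^2\|\zeta\|_w^2+\rho_n^4 .
\]
So, with conditional probability at least $0.95$,
\begin{equation}\label{conc}
\big|V-\|\zeta\|_w^2\big|\lesssim\rho_n\|\zeta\|_w+\rho_n^2 .
\end{equation}

Under the null, \eqref{proj} gives
$\|\zeta\|_w\lesssim|\hat a-a|+\sqrt B\lesssim\rho_n$. Then \eqref{conc} implies
$V\le C_2\rho_n^2$ for a constant $C_2$. Under the alternative, \eqref{cs} and
\eqref{proj} give
\[
\sqrt2\,\|\zeta\|_w\ge a\|f-1\|_1-|\hat a-a|-O(K^{-\sigma}+k/n)
\ge a_0\rho-O(\rho_n).
\]
If $\rho$ is a sufficiently large multiple of $\rho_n$, then \eqref{conc}
implies $V>C_2\rho_n^2$. Each error probability is at most $0.1+o(1)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:blind}}
\begin{proof}
We first construct hard instances with diffuse contamination. We then show that,
to a test that discards ties, atoms can imitate any such contamination.

\emph{Step 1: diffuse contamination.}
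Let $K$ be the smallest admissible number that is at least
$(L^2n^{3/2}/k)^{2/(4\sigma+1)}$. Put
\[
\Delta=cK^{-\sigma},\qquad \lambda_0=2n/K,\qquad \tau=\lambda_0\Delta,\qquad
R=\sqrt{\lambda_0}/2 .
\]
The condition $\alpha<(\sigma+1)/(2\sigma+1)$ makes
$\tau/R\lesssim\sqrt n\,K^{-\sigma-1/2}$ polynomially small. In particular
$\tau D_*^2/R\to0$.

Fix a cell $I$. For $\theta\in\{0,\pm1\}$, let $q_\theta=K(1+\theta\psi_I)$,
which is a probability density on $I$. With $P_0$ as before, the Poisson law
with intensity $2n+tq_\theta$ on $I$ is $P_{t,\theta}=P_0e^{tz(q_\theta)}$. This
formula also defines a complex measure for complex $t$. Its density with
respect to $P_0$ is $e^{-t}\prod_i(1+tq_\theta(X_i)/(2n))$, whose second
absolute moment is
\[
\exp\Big(\frac{|t|^2}{2n}\int q_\theta^2\Big)\le e^{2|t|^2/\lambda_0}.
\]
Since $q_1+q_{-1}=2q_0$, we can write
\[
F(t):=\tfrac12(P_{t,1}+P_{t,-1})-P_{t,0}=\sum_{j\ge2}t^jF_j .
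\]
Cauchy's estimate on the circle $|t|=2R$ gives $\|F_j\|\le2e(2R)^{-j}$.

Take $\gamma$ from Lemma~\ref{lem:ex} for these $\tau$ and $R$, and put
$\chi(dt)=\tau^2t^{-2}\gamma(dt)$. Then $\int t^j\,d\chi=\tau^j$ for
$2\le j\le D_*+2$, and $|\int t^j\,d\chi|\le9R^j$ for all $j\ge2$. Therefore
\begin{equation}\label{chi}
\Big\|F(\tau)-\int F\,d\chi\Big\|\lesssim n^{-6},\qquad
\|\chi\|\le\frac{9\tau^2D_*^4}{R^2}\to0,\qquad
\int t\,d|\chi|\le\frac{9\tau^2D_*^2}R .
\end{equation}
Define two priors on $(t,\theta)$ by the following weights, each divided by
$1+\|\chi\|$. Here $\pm1$ denotes a uniform sign.
\[
\begin{array}{l|ccc}
\text{weight}&1&\chi_+(dt)&\chi_-(dt)\\ \hline
\text{null}&(\tau,0)&(t,\pm1)&(t,0)\\
\text{alternative}&(\tau,\pm1)&(t,0)&(t,\pm1)
\end{array}
\]
The mixture laws on $I$ differ by $(F(\tau)-\int F\,d\chi)/(1+\|\chi\|)$. Using
the priors independently in all cells gives total distance $O(Kn^{-6})=o(1)$.

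In the last two columns $t\ge2\tau$, so $tq_\theta-\tau q_0\ge0$. In such cells
we count this difference as contamination. The remaining intensity on $\X$ is
$2n(1+\Delta)f$, where
\[
f=1+\frac{\Delta}{1+\Delta}\sum_{I:\,t_I=\tau}\theta_I\psi_I\in\Sigma .
\]
Under the null, $f\equiv1$. Under the alternative,
$\|f-1\|_1\ge\Delta\|\psi\|_1/4$ with probability $1-o(1)$. By \eqref{chi}, the
expected mass of the contamination in $Q$ is at most
\[
\frac K{2n}\cdot\frac{9\tau^2D_*^2}R\lesssim L^2\Delta^2\sqrt{n/K}\le c^2k/n .
\]
Fix $c'>0$ and a level $\eps\in[c'k/n,1)$. For $c$ small enough, Markov's
inequality shows that $f\equiv1$ and $\|f-1\|_1\ge\Delta\|\psi\|_1/4$ are
indistinguishable in the model
\begin{equation}\label{hub}
(1-\eps)f+\eps H,\qquad f\in\Sigma,\quad H\text{ an arbitrary density}.
\end{equation}
Here we used that contamination of level below $\eps$ can be written in this
form, by moving part of $f$ into $H$.

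\emph{Step 2: imitation by atoms.}
Fix a small constant $p>0$. Given $f$ and $H$, draw $x_1,\dots,x_k$
independently from $(1-p)f+pH$, and let
\[
P=(1-k/n)f+n^{-1}\sum_j\delta_{x_j}.
\]
For large $n$ this satisfies Assumption~\ref{ass}. Label each of the $n$
observations by its source, which is either the density or an index $j$. The
law of the labels does not depend on $(f,H)$, and the labels determine the
multiplicities almost surely.

Let $N_1$ be the number of atoms seen exactly once, and let
$N_2=|\mathcal U_n|$. Then $\E N_1=k(1-1/n)^{n-1}\ge k/e$ and
$n-k\le\E N_2\le n$. Resampling one label changes each of $N_1,N_2$ by at most
two, and it changes $N_1$ with probability at most $2k/n$. By the Efron--Stein
inequality, $\V(N_1)\lesssim k$ and $\V(N_2)\lesssim n$. Put
$\eps=p\,\E N_1/\E N_2$, so that $pk/(en)\le\eps\le p$.

Condition on the labels and average over the $x_j$. Then $\mathcal U_n$ consists
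of $N_2$ independent points, of which a $\Bin(N_1,p)$ number come from $H$ and
the rest from $f$. A set of $N_2$ observations from \eqref{hub} has the same
description with $\Bin(N_2,\eps)$. We use
$d_{\rm TV}(\Bin(j,p),\Poi(jp))\le p$ from \cite{BH}, and the Hellinger bound
$d_{\rm TV}(\Poi(x),\Poi(y))\le|\sqrt x-\sqrt y|$. With
$\mu=p\,\E N_1=\eps\,\E N_2$, the expected distance between the two conditional
laws is at most
\[
p+\eps+\frac{p\sqrt{\V(N_1)}+\eps\sqrt{\V(N_2)}}{\sqrt\mu}\lesssim\sqrt p .
\]
Choose $p$ so that this is at most $0.01$.

Given $n$ observations from \eqref{hub}, we can now generate the labels
ourselves and present the first $N_2$ observations as $\mathcal U_n$. A test
that discards ties and has errors summing to at most $1/3$ thus yields a test in
\eqref{hub} with errors summing to at most $1/3+0.02<1/2$. By Step 1 with
$c'=p/e$,
\[
\rho^{\rm disc}(n,k)\gtrsim K^{-\sigma}
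\gtrsim L^{-1}(k/n^{3/2})^{2\sigma/(4\sigma+1)} .
\]

\emph{Step 3: comparison of exponents.}
Up to the logarithm, this bound is $n^{-\vartheta}$ with
$\vartheta=\sigma(3-2\alpha)/(4\sigma+1)$. The three terms of $\rho_n(k)$ have
exponents
\[
\frac{2\sigma}{4\sigma+1},\qquad\frac{\sigma(2-\alpha)}{2\sigma+1},\qquad
1-\alpha .
\]
These exceed $\vartheta$ exactly when $\alpha>1/2$, $\alpha>1-2\sigma$ and
$\alpha<(\sigma+1)/(2\sigma+1)$, respectively. The last claim now follows from
Theorem~\ref{thm:test}. The interval for $\alpha$ is nonempty because
$(\sigma+1)/(2\sigma+1)=1-\sigma/(2\sigma+1)$ exceeds both $1/2$ and
$1-2\sigma$.
\end{proof}

\end{document}
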